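\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\round}{round}

\title{Counting a hidden finite set exactly:\\ a critical sampling fraction under outfill asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size $N$ of a hidden set is an integer, so estimating it consistently means finding it exactly. Standard estimators fail to do this under the ``outfill'' regime, where a fixed fraction $c<1$ of a growing population is sampled. We show that the possibility of an exact count can undergo a phase transition in $c$. Units lie at random on a circle and are linked when close. We observe only the links within the sample and the degrees of the sampled units. When the mean degree $D$ satisfies $\log N\ll D\ll\sqrt N$, there is a critical fraction strictly between zero and one. Above it, $N$ can be found exactly with probability tending to one; below it, no estimator is consistent. For small $c$ the optimal error has order $\sqrt N/D$. We also show that in every dimension, sufficiently dense spatial networks can be counted exactly from any positive fraction of their units.
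\end{abstract}

\section{Introduction}

Epidemiologists, ecologists and demographers often need the size of a population whose members cannot be listed. Indirect methods extract this number from serial numbers \citep{goodman}, from the overlap between samples \citep{chapman}, or from the social ties that sampled people report \citep{frank,killworth}. A basic theoretical question is how much a sample of this kind can reveal.

Cheng, Eck and Crawford \citep{cheng} compared these methods under the \emph{outfill} regime, in which the population grows and the sample remains a fixed fraction of it. They called an estimator consistent if $\wh N-N\to0$ in probability. In their analysis the German tank and network scale-up estimators have mean squared error of constant order, while the Horvitz--Thompson and two-sample capture-recapture estimators have error that grows with $N$. None is consistent, however large the sampling fraction. The one consistent case in their outfill summary is repeated capture-recapture, continued until the expected number of units never captured tends to zero. This leaves open whether an exact count requires a census, and whether the sampling fraction can affect anything more than constants.

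Other work on network samples does not settle these questions. Chen, Karbasi and Crawford \citep{chen} developed Bayesian estimation for block models under the design that we use. Error guarantees for more general networks concern relative error \citep{khan,diaz}, which can be small while $|\wh N-N|$ diverges. Reconstruction results for geometric graphs, such as \citep{dani}, start from the entire graph, so that $N$ is known.

In this paper, we answer both questions for networks in which links are determined by proximity. On the circle we prove that there is a critical sampling fraction. For large fractions, an explicit function of the sampled subgraph and degrees equals $N$ with high probability, even when degrees are only logarithmic. For small fractions, we prove a lower bound that applies to all estimators and construct an estimator that matches it. A version of that estimator gives exact counts in every dimension when the network is dense enough.

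The closest precedents for the transition come from statistical physics. Garban and Sep\'ulveda \citep{garban}, building on Fr\"ohlich and Spencer \citep{frohlich}, proved a transition for reconstructing a planar Gaussian free field from its fractional parts. Barratt et al.\ \citep{barratt} gave numerical and theoretical evidence for a transition in learning a conserved charge from local measurements. Our posterior distribution is a Poisson process under exact, randomly placed constraints, and the Gaussian results do not apply to it. We instead bound the chance of a correct count by solving a Fourier-dual estimation problem. The appendices contain complete proofs.

\section{Setting and notation}

\subsection{Hidden networks}

Let $U=\{1,\dots,N\}$. The units have independent positions $X_i$, uniform on the torus $(\R/\Z)^d$ unless stated otherwise. Two units are linked if their distance is at most $r$, where $0<r<1/3$. Write $v$ for the volume of a ball of radius $r$. When $d=1$ the torus is a circle and $v=2r$.

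We use the design of \citep[Section 4.3.2]{cheng}. A uniform random sample $s$ of $n$ units is drawn, and by exchangeability we take $s=\{1,\dots,n\}$. We observe the induced subgraph $G_s$ and the degree of each sampled unit in the full network. Equivalently, we observe $G_s$ and the counts
\[
Y_i=\#\{j\in U\setminus s:\ j\text{ is linked to }i\},\qquad i\in s .
\]
Positions are not observed, and we cannot tell whether two sampled units have an unsampled neighbor in common. Let $m=N-n$ be the number of unsampled units.

\subsection{Asymptotic regime and consistency}

Claims about all estimators require a regime in which $n$ does not itself disclose $N$.

\begin{definition}[Outfill regime]
Fix $c\in(0,1)$ and radii $r_t$ with ball volumes $v_t$. Put $n_t=\lfloor ct\rfloor$ and $D_t=tv_t$. A sequence of population sizes $N_t$ is \emph{admissible} if $N_t/t\to1$ as $t\to\infty$.
\end{definition}

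Along an admissible sequence the sampling fraction tends to $c$, and the mean degree is asymptotic to $D_t$. We write $a_t\ll b_t$ for $a_t/b_t\to0$ and often omit the index $t$.

\begin{definition}[Consistency]
An estimator $\wh N$, which may depend on $t$, $c$ and $r_t$, is \emph{consistent} if $\wh N-N_t\to0$ in probability along every admissible sequence. Equivalently, the integer nearest to $\wh N$ equals $N_t$ with probability tending to one.
\end{definition}

For comparison, consider an Erd\H{o}s--R\'enyi network with link probability $p\le1/2$. The $Y_i$ are independent Binomial$(m,p)$ variables, independent of $G_s$. The likelihood ratio of Binomial$(m,p)$ to Binomial$(m+1,p)$ is $(m+1-y)/\{(m+1)(1-p)\}$, whose variance under the latter law is at most $1/m$. Hence every event $F$ satisfies $\P_N(F)^2\le e^{n/m}\P_{N+1}(F)$. In that model no estimator is consistent for any $c<1$.

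\section{A critical sampling fraction}

Our main result shows that a spatial network behaves differently. The estimators $\wh N_{\rm cyc}$ and $\wh N_{\rm cal}$ are defined in Sections \ref{sec:large} and \ref{sec:cal}.

\begin{theorem}\label{thm:main}
There are absolute constants $0<c_0\le c_1<1$ for which the following holds. Let $d=1$ and $\log t\ll D_t\ll\sqrt t$.
\begin{enumerate}
\item There is $c_*\in[c_0,c_1]$ such that a consistent estimator exists for every $c>c_*$ and for no $c<c_*$.
\item If $c>c_1$, then $\P(\wh N_{\rm cyc}=N_t)\to1$ along every admissible sequence.
\item If $c<c_0$, the optimal error has order $\sqrt t/D_t$. That is, $\wh N_{\rm cal}-N_t=O_P(\sqrt t/D_t)$ along every admissible sequence, while for every estimator and every $h_t\ll\sqrt t/D_t$ there is an admissible sequence along which $\P(|\wh N-N_t|\le h_t)\to0$.
\end{enumerate}
If instead $D_t\gg\sqrt t$, then $\wh N_{\rm cal}$ is consistent for every $c\in(0,1)$.
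\end{theorem}

For example, suppose the mean degree is $N^{1/4}$. With a small sampling fraction, errors of order $N^{1/4}$ cannot be avoided. A sample that is larger by only a constant factor removes the error altogether.

To see why a one-dimensional network can have a phase transition, wind the circle into a helix with turns of length $2r$. The cumulative count of unsampled units becomes an integer-valued function on a \emph{two}-dimensional surface. Each $Y_i$ fixes the difference between its values at two adjacent points on consecutive turns. Changing $N$ while preserving the data requires a step in this function that runs all the way around the helix. Frequent reports block every such step. When reports are infrequent, the function has enough freedom to spread the change over the whole surface.

\subsection{Large fractions: the cycle estimator}\label{sec:large}

Let $d=1$. A closed walk $\gamma=(i_1,\dots,i_k)$ in $G_s$ has a winding number $\omega(\gamma)$ around the circle, each link being traversed along its short arc. Although positions are unobserved, $|\omega(\gamma)|$ is determined by $G_s$. The group of integer cycles of $G_s$ modulo triangles is either trivial or $\Z$, and $|\omega(\gamma)|$ is the absolute value of the class of $\gamma$. This fact is known \citep{adamaszek}, and we recall its short proof in Appendix \ref{app:proofs}. Define
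\[
\wh N_{\rm cyc}=n+\min_{\gamma:\ \omega(\gamma)\ne0}\ \frac{Y_{i_1}+\dots+Y_{i_k}}{2|\omega(\gamma)|},
\]
with the value $\infty$ if there is no such walk. The minimum is attained on a simple cycle, because the $Y_i$ are nonnegative. The estimator does not use $r$ or the distribution of positions.

\begin{theorem}\label{thm:cyc}
There are absolute constants $\varepsilon_0>0$ and $C$ such that the following holds. Let $d=1$ and let the positions have any common density between $1/2$ and $2$. Then $\wh N_{\rm cyc}\ge N$ almost surely. If $m\le\varepsilon_0n$, then
\[
\P(\wh N_{\rm cyc}\ne N)\le Cn\exp\{-\min(nr,\,1/r)/C\}.
\]
\end{theorem}

\subsection{Small fractions: a bound for all estimators}

The cycle estimator is nonlinear, and at large fractions its error is of smaller order than the rate in part 3 of Theorem \ref{thm:main}. A lower bound must therefore rule out every procedure that exploits the integer structure of the data.

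\begin{theorem}\label{thm:lower}
There are absolute constants $K$ and $C$ such that the following holds. Let $d=1$ and $2rn\ge1$, and let $m$ be Poisson with mean $\mu\ge Kn$. Every estimator, even one that is given $\mu$, $r$ and the sampled positions, satisfies
\[
\P(|\wh N-N|\le h)\le C(1+h)\,r\sqrt n\qquad\text{for all }h\ge0 .
\]
\end{theorem}

The proof has two parts. Lemma \ref{lem:dual} shows that a total of integer counts is hard to estimate whenever a dual angle is easy to estimate. It is a number--phase uncertainty relation, in the spirit of the duality between codes and channels studied by Renes \citep{renes}. Lemma \ref{lem:unwrap} estimates that angle by correcting rounding errors on successively larger scales. Removing neutral clusters scale by scale is an idea used in error correction \citep{bravyi}, and logarithmic test functions are familiar from \citep{frohlich}.

\section{Calibrated scale-up in any dimension}\label{sec:cal}

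We now weight the reports so that each unsampled unit is counted approximately once. This is a form of calibration \citep{deville}, with the weights learned from $G_s$.

Take disjoint subsets $s_1,s_2,s_3$ of $s$, each of size $k=\lfloor n/3\rfloor$. For a location $y$, let $\chi(y)\in\{0,1\}^{s_1}$ indicate the units of $s_1$ within distance $r$ of $y$. The vector $\chi(X_j)$ is observed for $j\in s_2\cup s_3$. Let $\wh w$ minimize
\begin{align}
&\sum_{j\in s_2}\{1-w\cdot\chi(X_j)\}^4+\sum_{i\in s_1}w_i^4 &&\text{if }d=1,\label{eq:quartic}\\
&\sum_{j\in s_2}\{1-w\cdot\chi(X_j)\}^2+\lambda\sum_{i\in s_1}w_i^2 &&\text{if }d\ge2,\label{eq:ridge}
\end{align}
where $\lambda=(nv)^{1-1/d}(\log n)^{1/d}$. Set
\[
\wh N_{\rm cal}=n+\frac{\sum_{i\in s_1}\wh w_iY_i}{k^{-1}\sum_{j\in s_3}\wh w\cdot\chi(X_j)},
\]
with the value $n$ if the denominator vanishes.

\begin{theorem}\label{thm:cal}
Let $c\in(0,1)$ and $D_t\gg\log t$. Along every admissible sequence,
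\[
\wh N_{\rm cal}-N_t=
\begin{cases}
O_P\big(\sqrt t/D_t\big),&d=1,\\[2pt]
O_P\big(\sqrt t\,D_t^{-(d+1)/(2d)}(\log t)^{1/(2d)}\big),&d\ge2.
\end{cases}
\]
In particular, for $d\ge2$ the estimator is consistent at every sampling fraction whenever $D_t^{d+1}\gg t^d\log t$.
\end{theorem}

\section{Discussion}

An exact count of a hidden set does not require a census. It can be obtained from a single sample, using the same data as the ordinary network scale-up estimator. Its feasibility depends on the network and, for one and the same network, on the sampling fraction. Table \ref{tab} collects the results. For study design, they show that an error formula which is optimal for a small pilot survey need not describe a larger survey, even in order of magnitude.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Network & Mean degree & Fraction & Outfill behavior\\
\midrule
Erd\H{o}s--R\'enyi & $D\le N/2$ & any $c$ & no consistent estimator\\
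Circle & $\log N\ll D\ll\sqrt N$ & $c<c_0$ & optimal error $\sqrt N/D$\\
 & & $c<c_*$ & no consistent estimator\\
 & & $c>c_*$ & exact count\\
Circle & $D\gg\sqrt N$ & any $c$ & exact count\\
Torus, $d\ge2$ & $D^{d+1}\gg N^d\log N$ & any $c$ & exact count\\
\bottomrule
\end{tabular}
\caption{Estimating $N$ from an induced subgraph and the degrees of its units.}
\label{tab}
\end{table}

Several questions remain. Our constants $c_0$ and $c_1$ are far apart. We have not located $c_*$, shown that it is independent of the sequence $D_t$, or found the optimal error between $c_0$ and $c_*$. The transition is proved only on the circle, and for $d\ge2$ we have an upper bound alone. We have also assumed uniform sampling and exact reports. The cycle estimator is sensitive to understated degrees, and a version for field data would have to tolerate them.

\appendix

\section{Uncertainty and phase unwrapping}

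\begin{lemma}[Uncertainty relation for a total]\label{lem:dual}
Let $E$ be a finite set, let $Z\in\Z^E$ have mass function $\psi^2$ with $\psi\ge0$, and let $A$ be an integer matrix with columns indexed by $E$. Let $\xi\in(\R/\Z)^E$ have density $|\sum_z\psi(z)e^{2\pi i\ip z\xi}|^2$. Suppose $\Phi$ is a measurable function on $(\R/\Z)^E$ with $|\Phi|=1$ and
\begin{equation}\label{eq:equiv}
\Phi(\,\cdot+A^{\sf T}\varphi+\alpha\one)=e^{2\pi i\alpha}\,\Phi(\cdot)
\end{equation}
for all real vectors $\varphi$ and real numbers $\alpha$. Then every function $g$ and every $h\ge0$ satisfy
\[
\P\big(|g(AZ)-\ip\one Z|\le h\big)\le(2h+1)\big(\E|\Phi(\xi)-1|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $F_{y,m}=\{z:Az=y,\ \ip\one z=m\}$ and $P(y,m)=\P(Z\in F_{y,m})$. By \eqref{eq:equiv}, the Fourier coefficients of $\Phi$ are supported on $F_{0,1}$. Multiplication by $\Phi$ therefore corresponds to a unitary operator $V$ on $\ell^2(\Z^E)$ that maps $\ell^2(F_{y,m})$ into $\ell^2(F_{y,m+1})$. The restrictions of $V\psi$ and $\psi$ to $F_{y,m+1}$ have norms $\sqrt{P(y,m)}$ and $\sqrt{P(y,m+1)}$. Hence
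\[
\sum_{y,m}\Big(\sqrt{P(y,m+1)}-\sqrt{P(y,m)}\Big)^2\le\|V\psi-\psi\|^2=\E|\Phi(\xi)-1|^2 .
\]
Since $P(y,m)\to0$ as $m\to\pm\infty$, the Cauchy--Schwarz inequality gives
\[
\sum_y\max_mP(y,m)\le\frac12\sum_{y,m}|P(y,m+1)-P(y,m)|\le\big(\E|\Phi(\xi)-1|^2\big)^{1/2}.
\]
At most $2h+1$ integers lie within $h$ of $g(y)$.
\end{proof}

For the next lemma, fix integers $n,a\ge1$. Give $\Gamma=\{0,\dots,n-1\}$ the metric
\[
\dist(x,y)=\min\{\max(|k|,|l|):\ k,l\in\Z,\ y-x\equiv k+la \pmod n\},
\]
and write $B(x,R)$ for its closed balls. Lifting to $\Z^2$ shows that $|B(x,R)|\le(2R+1)^2$. It also shows that a subset of $B(x,R)$ with pairwise distances greater than $s$ has at most $(2R/s+1)^2$ points.

Suppose the sites of $\Gamma$ carry independent random inputs. A random quantity is \emph{$s$-local at $y$} if it is a function of the inputs in $B(y,s)$. A \emph{cloud of radius $s$ at $y$} is a random function $\nu:\Gamma\to\R$ that is $s$-local at $y$, is supported in $B(y,s)$, and sums to zero. Let $\|u\|_{\R/\Z}$ be the distance from $u$ to the nearest integer.

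\begin{lemma}[Unwrapping]\label{lem:unwrap}
There are absolute constants $\delta>0$ and $C$ such that the following holds. For each $y\in\Gamma$ let $\nu_y$ be a cloud of radius $3$ at $y$, with
\begin{equation}\label{eq:small}
\E\exp(\|\nu_y\|_1/\delta)\le1+\delta .
\end{equation}
Suppose that the families $(\nu_y)$ and $(-\nu_y)$ have the same law, and that almost surely $\zeta=\sum_y\nu_y$ takes no value in $\frac12+\Z$. Then there is a measurable function $\wh\zeta\in\R^\Gamma$ of $(\zeta(x)\bmod1)_{x\in\Gamma}$ such that
\[
\E\Big\|\sum_{x\in\Gamma}\frac xn\big(\wh\zeta(x)-\zeta(x)\big)\Big\|_{\R/\Z}^2\le\frac{Ca^2}{n}.
\]
\end{lemma}

\begin{proof}
Put $\theta=10^{-7}$ and $L_{j+1}=L_j^{3/2}$. We choose $L_0$ large and then $\delta$ small. Constants denoted $C$ depend on neither choice. Since $(3/2)^j\le\log L_j$, both $2^j$ and $\theta^{-j}$ are bounded by a fixed power of $\log L_j$. The function $\round$ gives the nearest integer, with ties resolved toward zero.

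\emph{Step 1: blocks.} For a scale $s$, choose a maximal set of centers with pairwise distances greater than $s$. Partition $\Gamma$ into blocks, each within distance $s$ of its center. The blocks can be colored with $81$ colors so that centers of the same color are more than $4s$ apart. If $W_b$ is a sum of quantities that are $s$-local at sites of block $b$, then the $W_b$ of any one color are independent. H\"older's inequality gives
\begin{equation}\label{eq:blocks}
\E\exp\Big(\sum_bW_b\Big)\le\prod_b\big(\E e^{81W_b}\big)^{1/81}.
\end{equation}

\emph{Step 2: the induction.} We construct functions $\zeta_j$ of $\zeta\bmod1$, together with decompositions
\begin{equation}\label{eq:decomp}
\zeta_j=\zeta+\sum_{i<j}\sum_y\nu_{i,y}+\rho_j .
\end{equation}
The $\nu_{i,y}$ and $\rho_j$ are integer-valued and are used only in the analysis. Every term is almost surely an odd function of $\zeta$, and so has a symmetric law. For all $y,z\in\Gamma$ we maintain the following properties.
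\begin{enumerate}
\item[(a)] $\zeta_j(z)$ and $\rho_j(z)$ are $L_j$-local at $z$.
\item[(b)] $\P(\rho_j(z)\ne0)\le L_j^{-14}$.
\item[(c)] $\E\exp\big(\theta^j\sum_{x\in B(z,L_j)}|\rho_j(x)|\big)\le1+L_j^{-2}$.
\item[(d)] For $i<j$, $\nu_{i,y}$ is a cloud of radius $L_{i+1}$ at $y$, with $\|\nu_{i,y}\|_1\le2L_i^{1/10}$ and $\P(\nu_{i,y}\ne0)\le L_i^{-10}$. The sites $y$ with $\nu_{i,y}\neq0$ are more than $L_{i+1}/10$ apart.
\end{enumerate}
Let $\zeta_0$ be the representative of $\zeta\bmod1$ in $[-\frac12,\frac12)$, so that $\rho_0=-\round(\zeta)$ almost surely. Then
\[
\sum_{x\in B(z,L_0)}|\rho_0(x)|\le2\sum_{y\in B(z,L_0+3)}\|\nu_y\|_1 .
\]
For small $\delta$, convexity and \eqref{eq:small} bound the expectation in (c) by $1+\delta$. This gives (c), and also (b) because $\rho_0$ is integer-valued. Property (a) holds since $\zeta(z)$ is $6$-local.

Now assume (a)--(d) at level $j$, and write
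\[
L=L_j,\qquad R=L^{5/4},\qquad S=L_{j+1}/100 .
\]

\emph{Step 3: a test function.} Let $f_x(y)$ equal $1$ if $\dist(x,y)\le R$, equal $0$ if $\dist(x,y)\ge S$, and equal $\log(S/\dist(x,y))/\log(S/R)$ otherwise. This function is $(1/R)$-Lipschitz. A cloud $\nu$ of radius $s\le L$ at $y$ satisfies
\[
|\ip{f_x}\nu|\le s\,\|\nu\|_1\,g(y),\qquad g(y)=\frac{C\,\one\{R/2\le\dist(x,y)\le2S\}}{\dist(x,y)\log L}.
\]
Summation over dyadic shells gives $\sum_yg(y)^2\le C/\log L$. Define $\eta(x)=\ip{f_x}{\zeta_j-\rho_j}$ and $\tau=400\log L$. We claim that
\begin{equation}\label{eq:mgf}
\E e^{\pm\tau\eta(x)}\le L,\qquad\text{and hence}\qquad\P(|\eta(x)|>1/10)\le2L^{-39}.
\end{equation}

First consider the contribution of $\zeta$ to \eqref{eq:decomp}. Apply \eqref{eq:blocks} at scale $3$ with $W_b=\pm2\tau\sum_{y\in b}\ip{f_x}{\nu_y}$. These variables are centered, and each block has at most $49$ sites. Thus $|81W_b|\le\frac1{49}\sum_{y\in b}\beta_y\|\nu_y\|_1$, where $\beta_y=C\tau g(y)\le1$. We have $e^u\le1+u+u^2e^{|u|}$, and the function $u^2e^{|u|}$ is convex and at most $e^{3|u|}-1$. By \eqref{eq:small}, $\E e^{81W_b}\le1+\delta\sum_{y\in b}\beta_y^2$. Therefore
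\[
\log\E e^{\pm2\tau\ip{f_x}\zeta}\le C\delta\tau^2/\log L .
\]

For $i<j$, apply \eqref{eq:blocks} at scale $L_{i+1}$ with $W_b=\pm2^{i+2}\tau\sum_{y\in b}\ip{f_x}{\nu_{i,y}}$. By (d), at most $441$ terms of this sum are nonzero. So $W_b$ is centered and $|81W_b|\le C2^jL^{11/10}/R\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
\[
\log\E\exp\Big(\pm2^{i+2}\tau\sum_y\ip{f_x}{\nu_{i,y}}\Big)
\le C4^i\tau^2L_i^{-10}L_i^{1/5}L_{i+1}^2\sum_yg(y)^2
\le\frac{C4^iL_i^{-6}\tau^2}{\log L}.
\]
H\"older's inequality with weights $1/2$ and $2^{-i-2}$ now gives
\[
\log\E e^{\pm\tau\eta(x)}\le C\Big(\delta+\sum_i2^iL_i^{-6}\Big)\log L\le\log L,
\]
which is \eqref{eq:mgf}.

\emph{Step 4: the correction.} Let
\[
T(x)=\ip{f_x}{\zeta_j}=\eta(x)+\ip{f_x}{\rho_j}.
\]
Call $x$ a \emph{peak} if it is the first maximizer of $|T|$ on $B(x,2S)$, where ``first'' refers to the usual order on $\Gamma$. Distinct peaks are more than $2S$ apart. Let $\kappa(x)=\round(T(x))$ at peaks and $\kappa(x)=0$ elsewhere. Set
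\[
\zeta_{j+1}=\zeta_j-\kappa,\qquad\sigma=\rho_j-\kappa .
\]
Call $y$ an \emph{anchor} if the restriction of $\sigma$ to $B(y,10S)$ has $y$ as its first support point, is supported in $B(y,2S)$, sums to zero, and has $\ell^1$ norm at most $2L^{1/10}$. Let $\nu_{j,y}$ be this restriction if $y$ is an anchor, and zero otherwise. Two anchors within distance $10S$ would each precede the other, so distinct anchors are more than $10S$ apart and their clouds are disjoint. Put $\rho_{j+1}=\sigma-\sum_y\nu_{j,y}$. Then \eqref{eq:decomp} holds at level $j+1$, and $|\rho_{j+1}|\le|\sigma|$ pointwise.

The construction preserves oddness. All new quantities are $(15S+L)$-local, which gives (a). If $y$ is an anchor, then $\sigma(y)\neq0$, so either $|\eta(y)|>1/10$ or $\rho_j$ is nonzero somewhere in $B(y,S)$. This has probability at most $2L^{-39}+9L^{-11}\le L^{-10}$, which gives (d).

\emph{Step 5: proof of (b).} Fix $z$ and set
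\[
M=\sum_{x\in B(z,200S)}|\rho_j(x)|,\qquad\eta^*=\max_{x\in B(z,100S)}|\eta(x)| .
\]
At most $49L$ blocks of scale $L$ meet $B(z,200S)$. Hence \eqref{eq:blocks} and (c) imply
\begin{equation}\label{eq:mass}
\E e^{\theta^jM/81}\le2,\qquad\P(M>L^{1/10})\le L^{-39}.
\end{equation}
Let $\mathcal G$ be the event that $\eta^*\le1/10$, that $M\le L^{1/10}$, and that the support of $\rho_j$ in $B(z,100S)$ has diameter at most $2L$. This ball has at most $9L^3$ sites, and values of $\rho_j$ at distance greater than $2L$ are independent. Thus
\[
\P(\mathcal G^c)\le18L^{-36}+L^{-39}+81L^6L^{-28}\le L^{-21}=L_{j+1}^{-14}.
\]
It suffices to show that $\rho_{j+1}(z)=0$ on $\mathcal G$.

We may assume $\sigma(z)\ne0$. Then $\rho_j$ has a support point $y_0$ in $B(z,100S)$, since otherwise $\rho_j(z)=\kappa(z)=0$. Let $q\in\Z$ be the sum of $\rho_j$ over that ball. For $x\in B(z,99S)$,
\begin{equation}\label{eq:T}
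|T(x)-qf_x(y_0)|\le\tfrac1{10}+L^{1/10}\cdot2L/R\le\tfrac15 .
\end{equation}
Within $B(z,99S)$, both $\kappa$ and $\sigma$ are therefore supported in $B(y_0,S)$. In particular, $\dist(z,y_0)\le S$.

If $q=0$, then $\kappa$ vanishes on $B(z,99S)$. If $q\ne0$, let $x^*$ be the first maximizer of $|T|$ on $B(y_0,S)$. By \eqref{eq:T}, $|T(x^*)|\ge|q|-1/5\ge4/5$, while $|T|\le1/5$ on $B(z,99S)\setminus B(y_0,S)$. So $x^*$ is a peak, and it is the only peak in $B(y_0,S)$. By \eqref{eq:T} again, $T(x^*)$ has the sign of $q$ and $|T(x^*)|\le|q|+1/5$. Hence $\kappa(x^*)=q$.

In both cases the restriction of $\sigma$ to $B(z,99S)$ is supported in $B(y_0,S)$, sums to zero, and has $\ell^1$ norm at most $2M$. Its first support point is an anchor, whose cloud is this entire restriction. Thus $\rho_{j+1}(z)=0$.

\emph{Step 6: proof of (c).} Let $M'=\sum_{x\in B(z,100S)}|\rho_{j+1}(x)|$. This ball contains at most $101^2$ peaks, and at each of them $|\kappa|\le2|T|\le2(M+\eta^*)$. So $M'\le20403(M+\eta^*)$, and
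\[
2\theta^{j+1}M'\le\theta^jM/162+\eta^*/2 .
\]
By \eqref{eq:mgf}, $\E e^{\eta^*}\le18L^4$. Together with \eqref{eq:mass} and the Cauchy--Schwarz inequality, this gives $\E e^{2\theta^{j+1}M'}\le6L^2$. Step 5 gives $\P(M'\ne0)\le9L^{-18}$. Consequently
\[
\E e^{\theta^{j+1}M'}-1\le(54L^{-16})^{1/2}\le L_{j+1}^{-2},
\]
and the induction is complete.

\emph{Step 7: conclusion.} The induction used only upper bounds on the sizes of balls, so it remains valid when $L_j$ exceeds the diameter of $\Gamma$. Choose $J$ with $L_J\ge n$ and put $\wh\zeta=\zeta_J$. By (b), $\rho_J$ vanishes identically except with probability at most $1/n$.

Let $[u]$ denote the representative of $u\bmod1$ in $[-\frac12,\frac12)$. Since $\nu_{i,y}$ is integer-valued and sums to zero,
\[
\sum_x\frac xn\,\nu_{i,y}(x)\equiv w_{i,y}:=\sum_x\Big[\frac{x-y}n\Big]\nu_{i,y}(x)\pmod1 .
\]
We have $|[(x-y)/n]|\le2a\dist(x,y)/n$. By (d), $w_{i,y}$ is centered, is $L_{i+1}$-local at $y$, and has variance at most $C(a/n)^2L_i^{-6}$. It is correlated with at most $25L_i^3$ of the variables $w_{i,y'}$. Hence $\E(\sum_yw_{i,y})^2\le C(a^2/n)L_i^{-3}$. Summing the $L^2$ norms over $i$ proves the lemma.
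\end{proof}

\section{Proof of theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:cyc}]
We first check that $|\omega|$ is determined by $G_s$. Triangles have winding number zero because $3r<1$. The sampled units on the short arc of any link form a clique. Modulo triangles, the link therefore equals the path through consecutive units on that arc. The links between consecutive units form either a union of paths or one cycle of winding number one. In the first case every cycle is trivial modulo triangles. In the second, $\omega$ is an isomorphism from the quotient group to $\Z$.

Let $F$ be the cumulative count of unsampled units, lifted to $\R$ so that $F(x+1)=F(x)+m$. Lift a closed walk $(i_1,\dots,i_k)$ to points $x_l$, $l\in\Z$, with $|x_{l+1}-x_l|\le r$ and $x_{l+k}=x_l+\omega$. The interval $[x_l-r,x_l+r]$ contains $x_{l-1}$ and $x_{l+1}$, so
\begin{equation}\label{eq:cover}
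\sum_{l=1}^kY_{i_l}\ge\sum_{l=1}^k|F(x_{l+1})-F(x_{l-1})|\ge2|\omega|m .
\end{equation}
Thus $\wh N_{\rm cyc}\ge N$. It remains to find a walk with $\omega\neq0$ for which equality holds.

Let $K_0$ be a large constant. Divide the circle into $H=\lfloor n/K_0\rfloor$ equal cells, and put
\[
a=\lfloor rH\rfloor-2,\qquad J=\lfloor\min(a,1/(2r))\rfloor-2 .
\]
We may assume $J\ge1$, since otherwise the stated bound exceeds one for large $C$. The \emph{neighborhood} of a cell consists of itself and four cells on each side. Call a cell \emph{good} if it contains a sampled unit and its neighborhood contains no unsampled unit, and \emph{bad} otherwise.

Suppose there is a closed walk on good cells whose steps are all $+a$ or $+(a+1)$ modulo $H$. Choose one sampled unit in each good cell. Successive units on the walk then advance by a distance in $(r-4/H,\,r]$, so they form a closed walk in $G_s$ with $\omega>0$. The part of $[x_l-r,x_l+r]$ outside $[x_{l-1},x_{l+1}]$ lies within $4/H$ of $x_{l-1}$ or $x_{l+1}$, and so contains no unsampled unit. Equality therefore holds in \eqref{eq:cover}.

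Consider $j$ cells with disjoint neighborhoods. Summing over the reason why each is bad, the probability that all are bad is at most $q^j$, where
\[
q=e^{-n/(2H)}+18m/H\le e^{-K_0/2}+36K_0\varepsilon_0 .
\]
Choose $K_0$ and then $\varepsilon_0$ so that $q\le9^{-68}$. From any set of cells we can select at least a fraction $1/17$ with disjoint neighborhoods. Hence any given set of at least $J/4$ cells is entirely bad with probability at most $9^{-J}$.

We finish with a periodic version of the contour argument for oriented percolation \citep{durrett}. Label $(k,l)\in\Z^2$ by the cell $ka+l(a+1)\bmod H$. Distinct sites whose coordinates differ by at most $J+1$ have distinct labels. Indeed, if $|k|,|l|\le J+1$, then $|(k+l)a+l|<H$ and $|l|<a$, so $(k+l)a+l\equiv0$ forces $k=l=0$.

Let $\mathcal C$ consist of a row of $J$ adjacent sites and all sites reachable from them by north and east steps onto good sites. If $\mathcal C$ is infinite, it contains an infinite north-east path of good sites. Some label repeats on this path, which gives the required closed walk.

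If $\mathcal C$ is finite, its outer boundary is a circuit in the dual lattice of length greater than $J$. Traverse it counterclockwise. Exactly half its edges point north or west, and each of these has a bad site on its right. By averaging, some $J$ consecutive edges include at least $J/2$ such edges. These edges determine at least $J/4$ distinct bad sites, which have distinct labels. Up to translations that preserve labels, there are at most $4H3^{J-1}$ oriented dual paths of length $J$. Therefore
\[
\P(\wh N_{\rm cyc}\ne N)\le4H3^{J-1}9^{-J}\le2n3^{-J}.
\]
Since $J\ge\min(nr,1/r)/C-C$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\ell=2r$ and $a=\lfloor n\ell\rfloor\ge1$. The unsampled units form a Poisson process of intensity $\mu$. The data are a function of the points $u_i=X_i-r$ and the counts of this process in the arcs $(u_i,u_i+\ell]$.

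\emph{Additional reports.} Divide the circle into cells $[x/n,(x+1)/n)$, $x\in\Gamma$. Let $Q$ consist of a Poisson process of intensity $2n$ and one independent uniform point in each cell. Suppose we reveal $Q$ and the count in $(u,u+\ell]$ for every $u\in Q$. Except with probability $e^{-n/4}$, the Poisson part of $Q$ has at least $n$ points, and a random choice of $n$ of them reproduces the original experiment. Since $e^{-n/4}\le C\ell\sqrt n$, it suffices to prove the bound for the enlarged data. We may condition on any independent randomness used by the estimator.

The endpoints $u$ and $u+\ell$, for $u\in Q$, are almost surely distinct. They cut the circle into a set $E$ of segments, each of length $|e|<2/n$. Given $Q$, the segment counts $Z_e$ are independent Poisson$(\mu|e|)$ variables. The data are $AZ$, where $A$ is the incidence matrix of arcs and segments, and $m=\ip\one Z$. We will apply Lemma \ref{lem:dual} conditionally on $Q$.

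\emph{The dual variables.} Given $Q$, the coordinates $\xi_e\in(-\frac12,\frac12)$ in that lemma are independent and have even densities. Let $p$ be the Poisson mass function with mean $\mu|e|$. By Parseval's identity,
\begin{align}
16\,\E(\xi_e^2\mid Q)&\le\E\big(|e^{2\pi i\xi_e}-1|^2\mid Q\big)
=\sum_{k\ge0}\Big(\sqrt{p(k)}-\sqrt{p(k-1)}\Big)^2\notag\\
&\le\sum_{k\ge0}p(k)\Big(1-\frac k{\mu|e|}\Big)^2=\frac1{\mu|e|}.\label{eq:phase}
\end{align}

Lift $Q$ periodically to $\R$, and give both $u$ and $u+\ell$ the label $\lfloor nu\rfloor$. For a lift of the segment $e$, let $k_e^-$ and $k_e^+$ be the labels of its left and right endpoints. Let $e^-,e^+\in\Gamma$ be their residues modulo $n$. Because $|e|<2/n$,
\begin{equation}\label{eq:labels}
k_e^+-k_e^-\in\{-a,0,a\}+\{-1,0,1,2,3\}.
\end{equation}
In particular, $\dist(e^-,e^+)\le3$. Define
\[
\nu_y=\sum_{e:\,e^-=y}\xi_e\big(\one_{\{e^+\}}-\one_{\{y\}}\big),\qquad\zeta=\sum_y\nu_y .
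\]

We verify the hypotheses of Lemma \ref{lem:unwrap}, with $Q$ random. The input at $y$ consists of the points of $Q$ in cell $y$, together with an independent uniform variable for each of their endpoints. Generate $\xi_e$ by applying its quantile function to the uniform variable at the left endpoint of $e$. By \eqref{eq:labels}, the right endpoint of $e$ is the next endpoint among those arising from cells in $B(e^-,3)$. So $\nu_y$ is a cloud of radius $3$ at $y$. Symmetry follows from the evenness of the densities. Given $Q$, each $\zeta(x)$ is either zero or continuously distributed.

It remains to check \eqref{eq:small}. We have $\|\nu_y\|_1\le2\sum_{e:\,e^-=y}|\xi_e|$. The number of terms is distributed as $2(1+\text{Poisson}(2))$, has mean $6$, and is an upper bound for $\|\nu_y\|_1$. Pairs of distinct points of $Q$ have intensity at most $(3n)^2$. Thus, for $0<\epsilon<1/3$, the expected number of these segments shorter than $\epsilon/n$ is at most $36\epsilon$. Applying \eqref{eq:phase} to the other segments gives
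\[
\E\|\nu_y\|_1\le36\epsilon+3(K\epsilon)^{-1/2}.
\]
So $\|\nu_y\|_1\to0$ in probability as $K\to\infty$, uniformly in $n,r,y$ and $\mu\ge Kn$. It is dominated by a variable whose law is fixed and has all exponential moments. Hence \eqref{eq:small} holds for a sufficiently large absolute constant $K$. Let $\wh\zeta$ be the function supplied by Lemma \ref{lem:unwrap}.

\emph{Construction of $\Phi$.} Suppose $g:\Z\to\Z$ satisfies $g(k+n)=g(k)+j$ for all $k$, and put $z_e=g(k_e^+)-g(k_e^-)$. This does not depend on the lift of $e$. Sums of $z_e$ over consecutive segments telescope, and the two ends of each reported arc have the same label. Hence $Az=0$ and $\ip\one z=j$.

Taking $g$ to be the indicator of $x+n\Z$ shows that $\zeta(x)=\ip z\xi$ for an integer vector $z$ with $Az=0$ and $\ip\one z=0$. Therefore $\zeta\bmod1$, and with it $\wh\zeta$, is a function on $(\R/\Z)^E$ that is invariant under the translations in \eqref{eq:equiv}. Taking $g(k)=\lfloor k/n\rfloor$ gives an integer vector $z^*$ with $Az^*=0$, $\ip\one{z^*}=1$, and
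\[
\ip{z^*}\xi=\sum_e\frac{k_e^+-k_e^-}n\,\xi_e-\sum_x\frac xn\,\zeta(x).
\]
It follows that
\[
\Phi(\xi)=\exp\Big\{2\pi i\Big(\ip{z^*}\xi+\sum_x\frac xn\,\wh\zeta(x)\Big)\Big\}
\]
satisfies \eqref{eq:equiv}, and that
\[
\frac{|\Phi(\xi)-1|}{2\pi}\le\Big|\sum_e\frac{k_e^+-k_e^-}n\,\xi_e\Big|+\Big\|\sum_x\frac xn\big(\wh\zeta(x)-\zeta(x)\big)\Big\|_{\R/\Z}.
\]
Given $Q$, the terms of the first sum are independent, centered, and at most $2a/n$ in absolute value. Their expected number is $6n$. Together with Lemma \ref{lem:unwrap}, this gives $\E|\Phi(\xi)-1|^2\le Ca^2/n\le Cn\ell^2$. Apply Lemma \ref{lem:dual} given $Q$, and average over $Q$ using Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cal}]
Constants in this proof may depend on $c$ and $d$. Put $z(y)=1-\wh w\cdot\chi(y)$ and $\mathcal E=\int z(y)^2\,dy$. Let $\bar z_3$ and $\bar z_0$ be the averages of $z(X_j)$ over $s_3$ and over $U\setminus s$. Since $\sum_{i\in s_1}\wh w_iY_i=m(1-\bar z_0)$,
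\[
\wh N_{\rm cal}-N=m\,\frac{\bar z_3-\bar z_0}{1-\bar z_3}.
\]
Condition on the positions in $s_1\cup s_2$. Then $\bar z_3$ has second moment at most $\mathcal E$, and $\bar z_3-\bar z_0$ is centered with variance at most $(1/k+1/m)\mathcal E$. So if $\mathcal E=O_P(\epsilon_t)$ with $\epsilon_t\to0$, the error is $O_P(\sqrt{t\epsilon_t})$. We show that we can take $\epsilon_t=D^{-2}$ when $d=1$, and $\epsilon_t=\lambda/D^2$ when $d\ge2$.

\emph{The case $d=1$.} Let $2rw_i^*$ be the gap from $X_i$ to the next unit of $s_1$. The sum $w^*\cdot\chi(y)$ telescopes to $1+(\Delta_+-\Delta_-)/(2r)$, where $\Delta_\pm$ is the gap from $y\pm r$ to the next unit of $s_1$. All these gaps have fourth moment $O(k^{-4})$. The minimum of \eqref{eq:quartic} therefore has expectation $O(kD^{-4})$.

For $j\in s_2$, let $I_j$ be the arc from $X_j$ to the next unit of $s_2$. Let $q_j-1$ be the number of endpoints $X_i\pm r$, $i\in s_1$, that lie in $I_j$. Let $P_j$ be $z(X_j)^4$ plus the sum of $\wh w_i^4$ over these endpoints. The function $z$ changes only at endpoints, by $\pm\wh w_i$, so $z^4\le q_j^3P_j$ on $I_j$. Hence
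\[
\mathcal E\le\Big(\sum_j|I_j|^2q_j^3\Big)^{1/2}\Big(\sum_jP_j\Big)^{1/2}.
\]
Given the positions in $s_2$, $q_j-1$ is a sum of two Binomial$(k,|I_j|)$ variables. The first sum therefore has expectation $O(1/k)$. The second is at most twice the minimum of \eqref{eq:quartic}. Thus $\mathcal E=O_P(D^{-2})$.

\emph{The case $d\ge2$.} Partition the torus into cubes of side $b$, with $kb^d$ asymptotic to a large constant times $\log n$. Then $b/r\to0$. Let $\mathcal G_1$ be the event that every cube contains between $kb^d/2$ and $2kb^d$ units of $s_1$. Let $\mathcal G_2$ be the event that every cube contains a unit of $s_2$. Both events have probability tending to one, by Chernoff's bound. On $\mathcal G_1$, the cubes within distance $\sqrt d\,b$ of any sphere of radius $r$ contain $O(kr^{d-1}b)=O(\lambda)$ units of $s_1$.

We compare $\wh w$ with stratified weights, as in discrepancy theory \citep{beck}. On $\mathcal G_1$, let $w_i^*$ be $b^d/v$ divided by the number of units of $s_1$ in the cube of $X_i$. Then $w_i^*=O(1/D)$. Given the cubes occupied by the units of $s_1$, the variable $w^*\cdot\chi(y)$ has mean one. Only cubes that meet the sphere around $y$ contribute to its variance, which is therefore $O(\lambda/D^2)$.

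We next use a leave-one-out argument, as in \citep{mourtada}. Let $X_0$ be a new uniform point, and write $\chi_j=\chi(X_j)$. Let $e_0$ be the residual at $X_0$ when \eqref{eq:ridge} is minimized with $X_0$ added to $s_2$. The Sherman--Morrison formula gives
\[
z(X_0)=(1+\chi_0^{\sf T}\Sigma^{-1}\chi_0)\,e_0,\qquad\Sigma=\lambda I+\sum_{j\in s_2}\chi_j\chi_j^{\sf T}.
\]
On $\mathcal G_1\cap\mathcal G_2$, choose $j\in s_2$ in the cube of $X_0$. Then $\chi_j^{\sf T}\Sigma^{-1}\chi_j\le1$ and $\|\chi_0-\chi_j\|^2=O(\lambda)$, so $\chi_0^{\sf T}\Sigma^{-1}\chi_0=O(1)$. Given the positions in $s_1$, the $k+1$ residuals are exchangeable. On $\mathcal G_1$ their sum of squares is at most the enlarged objective at $w^*$. Therefore
\[
\E[\mathcal E;\mathcal G_1\cap\mathcal G_2]\le C\,\E[e_0^2;\mathcal G_1]
\le C\,\E\Big[(1-w^*\cdot\chi_0)^2+\frac{\lambda\|w^*\|^2}{k+1};\ \mathcal G_1\Big]=O(\lambda/D^2).\qedhere
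\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $c_1=1/(1+\varepsilon_0)$ and $c_0=1/(1+K)$. If $c>c_1$, then eventually $m\le\varepsilon_0n$. Also $\min(nr,1/r)\gg\log t$, so part 2 follows from Theorem \ref{thm:cyc}. Theorem \ref{thm:cal} gives the upper bound in part 3 and the final assertion.

For $c<c_0$, apply Theorem \ref{thm:lower} with $\mu=t-n_t\ge Kn_t$. For large $t$, the Poisson distribution gives probability at least $1/2$ to the sizes with $|N-t|\le t^{2/3}$. For at least one such size $N_t$,
\[
\P_{N_t}(|\wh N-N_t|\le h_t)\le2C(1+h_t)\,r_t\sqrt{n_t}\le C(1+h_t)D_t/\sqrt t\longrightarrow0 .
\]
This sequence is admissible, which completes part 3. Taking $h_t=1$ shows that no estimator is consistent for $c<c_0$.

Finally, the data from a sample determine the data from any subsample: links to discarded units are added to the counts $Y_i$. So if a consistent estimator exists at $c$, one exists at every larger fraction. Let $c_*$ be the infimum of the fractions at which a consistent estimator exists. Parts 2 and 3 give $c_0\le c_*\le c_1$, which proves part 1.
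\end{proof}

\end{document}
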